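\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{obs}{Observation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\wh}{\widehat}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1.}}

\title{A Short Proof of the Implicit Bias of Discrepant Learning Rates\\ via a Conserved Ratio of Monomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
You, Zhu, Qu and Ma studied gradient flow on a doubly over-parameterized model of a low-rank matrix and a sparse corruption. For commuting measurements and vanishing initialization, they showed that the flow minimizes a nuclear norm plus an $\ell_1$ norm, weighted by the ratio of the two learning rates. Existing proofs of such results construct a dual certificate, solve an entropy-regularized problem, or track the limiting trajectory. This paper gives a half-page proof that does none of these. We attach a \emph{monomial} in the parameters to each feasible point. Along the flow, the ratio of two such monomials equals the initialization scale raised to the difference of the two costs. The ratio stays bounded as the scale tends to zero, so the difference is nonnegative. The same argument covers factors of any width and generic initial directions.
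\end{abstract}

\section{Introduction}\label{sec:intro}

An \emph{over-parameterized} model can fit its data in many ways, and the choice among them is made by the \emph{implicit bias} of the training algorithm. You, Zhu, Qu and Ma \cite{you} use this bias to recover a low-rank positive semidefinite matrix $X_\star\in\R^{n\times n}$ from measurements
\begin{equation}\label{eq:problem}
y=\A(X_\star)+s_\star\in\R^m,
\end{equation}
where $\A$ is linear and $s_\star$ is sparse. Their main theorem (Theorem~\ref{thm:main} below) concerns a gradient flow started at scale $\gamma$, with two learning rates in ratio $\alpha$. It says that as $\gamma\to0$ the flow selects a solution of minimum cost $\|X\|_*+\alpha^{-1}\|s\|_1$. Our goal is to prove this with as little machinery as possible.

\myparagraph{Proofs via dual certificates}
The proof in \cite{you} follows Gunasekar et al.\ \cite{gunasekar}, who treated the case without corruption (see also \cite{arora}). It solves the flow with a matrix exponential and takes the integrated residual, divided by $\log(1/\gamma)$, as a dual variable. It then checks the Karush--Kuhn--Tucker (KKT) conditions as $\gamma\to0$. This takes four lemmas, with two cases for the eigenvalues of the matrix and three for the entries of the corruption. Strictly speaking, one must also pass to a subsequence, because the estimates bound the dual variable without showing that it converges.

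\myparagraph{Proofs via mirror descent}
A second line of work views flows of this kind as mirror descent for an entropy \cite{woodworth,wu,chou,li,wind,cheng}. The shortest version that we know is the Bregman divergence argument of Chou, Maly and Rauhut \cite[Section~2]{chou}, which adapts to our setting after diagonalizing and inserting weights. It has four steps:
\begin{enumerate}
\item[(i)] the divergence between a feasible point and the iterate decreases at a rate independent of that point;
\item[(ii)] hence, for each $\gamma$, the endpoint of the flow is feasible;
\item[(iii)] since the divergence is nonnegative, the endpoint minimizes an entropy that depends on $\gamma$;
\item[(iv)] after rescaling, this entropy approaches the cost as $\gamma\to0$.
\end{enumerate}
This approach also yields convergence of the flow and bounds at positive $\gamma$, which Theorem~\ref{thm:main} does not assert. A third and longer route, for diagonal networks, describes the whole limiting trajectory \cite{pesme,zhao}.

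\myparagraph{Overview of our proof and contributions}
We keep only the conservation law underlying step (i), and apply it directly to the limit $\gamma\to0$. Table~\ref{table:overview} compares the ingredients.
\begin{itemize}
\item \emph{Elementary.} After diagonalizing the measurements, we compute one logarithmic derivative and use the continuity of a product of powers. This replaces steps (ii)--(iv). No duality, entropy or convexity inequality is involved.
\item \emph{Full strength.} We obtain both conclusions of \cite[Theorem~1]{you} under the hypotheses used there. The only result we quote is that commuting real symmetric matrices have a common orthonormal eigenbasis.
\item \emph{Insensitive to initialization.} Changing one initial value extends the proof to factors of any width and to unequal initial scales (Corollary~\ref{cor:init}).
\end{itemize}

\begin{table}[ht]
\centering\small
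\caption{Ingredients of three proofs of Theorem~\ref{thm:main}.}\label{table:overview}
\begin{tabular}{l|ccc}
\toprule
Ingredient & Certificate \cite{you,gunasekar} & Bregman \cite{chou} & Ours\\
\midrule
Diagonalization and an identity along the flow & $\checkmark$ & $\checkmark$ & $\checkmark$\\
KKT conditions, checked case by case & $\checkmark$ & & \\
A limit of dual variables & $\checkmark$ & & \\
Feasibility of the endpoint for each $\gamma$ & & $\checkmark$ & \\
An entropy minimization problem and its limit & & $\checkmark$ & \\
\bottomrule
\end{tabular}
\end{table}

\section{Main Results and Ideas}\label{sec:main}

\subsection{The Double Over-Parameterization Formulation}

Let $A_1,\dots,A_m\in\R^{n\times n}$ be symmetric, and write $\A(X)_i=\langle A_i,X\rangle$ and $\A^*(r)=\sum_i r_iA_i$. The method of \cite{you} substitutes $X=UU^\top$ and $s=g\circ g-h\circ h$, where $\circ$ is the entrywise product. It then runs gradient descent on
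\begin{equation}\label{eq:loss}
f(U,g,h)=\tfrac14\|r\|_2^2,\qquad r=\A(UU^\top)+g\circ g-h\circ h-y,
\end{equation}
with the learning rate of $(g,h)$ equal to $\alpha>0$ times that of $U$. The associated convex program is
\begin{equation}\label{eq:cvx}
\min_{Z\in\R^{n\times n},\,z\in\R^m}\ F(Z,z):=\|Z\|_*+\alpha^{-1}\|z\|_1
\quad\text{s.t.}\quad \A(Z)+z=y,\ \ Z\succeq0.
\end{equation}
We call $(Z,z)$ \emph{feasible} if it satisfies these constraints. In that case $\|Z\|_*=\tr Z$.

\subsection{Comparing Feasible Points via Monomials}

When the $A_i$ are diagonal, each of the numbers $\sqrt{X_{jj}}$, $g_i$, $h_i$ evolves multiplicatively. Given a feasible point $(Z,z)$, we raise these numbers to the powers $Z_{jj}$, $z_i^+/\alpha$, $z_i^-/\alpha$ respectively, where $z_i^\pm=\max(\pm z_i,0)$, and multiply the results. We call this product the monomial of $(Z,z)$, although its exponents need not be integers.

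\begin{obs}
The monomial of a feasible point starts at $\gamma$ raised to the cost of that point. From then on, the monomials of all feasible points change by the same factor.
\end{obs}

\myparagraph{Intuitions}
A cheaper point gives its monomial a head start. The head start is never lost, and it becomes infinite as $\gamma\to0$. But all monomials have finite limits, and the monomial of the selected point has a positive limit. So no feasible point is cheaper than the selected one. The weight $1/\alpha$ in the cost is the exponent that cancels the learning rate of $g$ and $h$. Appendix~\ref{app:scalar} works out the scalar case.

\myparagraph{Origins}
The conservation law itself is not new. Its logarithm is obtained by subtracting two instances of the Bregman identity \cite[Lemma~2.6]{chou}. Products of powers whose exponents form a comparison point are classical Lyapunov functions for replicator dynamics \cite{hofbauer}, and their logarithms serve as potentials for Physarum dynamics in linear programming \cite{straszak}. Identities between two monomials are also the standard description of limits of exponential families \cite{geiger}. What we add is the use of the double limit both as the exponent of a monomial and as the point where the identity is evaluated. We have not seen this shortcut in the literature on implicit bias.

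\section{Analysis of Gradient Flow Dynamics}\label{sec:dynamics}

With infinitesimal learning rates, gradient descent on \eqref{eq:loss} becomes
\begin{equation}\label{eq:flow}
\dot U_t=-\A^*(r_t)U_t,\qquad \dot g_t=-\alpha\, r_t\circ g_t,\qquad \dot h_t=\alpha\, r_t\circ h_t,
\end{equation}
where $r_t$ is the residual in \eqref{eq:loss} at time $t$. For $\gamma>0$, the flow starts from
\begin{equation}\label{eq:init}
U_0=\gamma I,\qquad g_0=h_0=\gamma\mathbf 1.
\end{equation}
We leave the dependence on $\gamma$ implicit. The matrix $X_t=U_tU_t^\top$ satisfies
\begin{equation}\label{eq:X}
\dot X_t=-\A^*(r_t)X_t-X_t\A^*(r_t),\qquad X_0=\gamma^2I.
\end{equation}

\begin{theorem}[{\cite[Theorem~1]{you}}]\label{thm:main}
Let $A_1,\dots,A_m$ be commuting symmetric matrices, and let $(U_t,g_t,h_t)_{t\ge0}$ solve \eqref{eq:flow} and \eqref{eq:init}. Suppose that
\[
(\wh X,\wh g,\wh h):=\lim_{\gamma\to0}\ \lim_{t\to\infty}\,(X_t,g_t,h_t)
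\]
exists, and that $\A(\wh X)+\wh s=y$ for $\wh s:=\wh g\circ\wh g-\wh h\circ\wh h$. Then $\wh g\circ\wh h=0$, and $(\wh X,\wh s)$ is a global minimizer of \eqref{eq:cvx}.
\end{theorem}

The complete proof is in Appendix~\ref{app:proof} and does not rely on the other appendices. We add two comments on the hypotheses.
\begin{itemize}
\item Symmetry of the $A_i$ is implicit in the statement in \cite{you}. It is what makes \eqref{eq:flow} the gradient flow of \eqref{eq:loss}, and it is invoked in the proof of their Lemma~3. Appendix~\ref{app:extra} shows that the statement is false without it.
\item As in \cite{you}, existence and feasibility of the double limit are assumed. We need no feasibility at positive $\gamma$, no linear independence of the $A_i$, and no uniqueness of the minimizer.
\end{itemize}

\section{Conclusion}

For commuting measurements, the implicit bias of discrepant learning rates follows from one conserved ratio and the fact that a negative power of $\gamma$ is unbounded. Deleting $g$, $h$ and $z$ from the argument gives a proof of \cite[Theorem~1]{gunasekar} as well. Commutativity is used only to give each diagonal entry of $X_t$ a scalar linear equation, and our proof says nothing about measurements that do not commute.

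\begin{thebibliography}{99}\small

\bibitem{you} C.~You, Z.~Zhu, Q.~Qu, and Y.~Ma, ``Robust recovery via implicit bias of discrepant learning rates for double over-parameterization,'' arXiv:2006.08857, 2020.

\bibitem{gunasekar} S.~Gunasekar, B.~Woodworth, S.~Bhojanapalli, B.~Neyshabur, and N.~Srebro, ``Implicit regularization in matrix factorization,'' in \emph{NeurIPS}, 2017. arXiv:1705.09280.

\bibitem{arora} S.~Arora, N.~Cohen, W.~Hu, and Y.~Luo, ``Implicit regularization in deep matrix factorization,'' in \emph{NeurIPS}, 2019. arXiv:1905.13655.

\bibitem{woodworth} B.~Woodworth, S.~Gunasekar, J.~D. Lee, E.~Moroshko, P.~Savarese, I.~Golan, D.~Soudry, and N.~Srebro, ``Kernel and rich regimes in overparametrized models,'' in \emph{COLT}, 2020.

\bibitem{wu} F.~Wu and P.~Rebeschini, ``Implicit regularization in matrix sensing via mirror descent,'' in \emph{NeurIPS}, 2021. arXiv:2105.13831.

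\bibitem{chou} H.-H. Chou, J.~Maly, and H.~Rauhut, ``More is less: Inducing sparsity via overparameterization,'' arXiv:2112.11027, version of May 2023.

\bibitem{li} Z.~Li, T.~Wang, J.~D. Lee, and S.~Arora, ``Implicit bias of gradient descent on reparametrized models: On equivalence to mirror descent,'' arXiv:2207.04036, 2022.

\bibitem{wind} J.~S. Wind, V.~Antun, and A.~C. Hansen, ``Implicit regularization in AI meets generalized hardness of approximation in optimization -- Sharp results for diagonal linear networks,'' arXiv:2307.07410, 2023.

\bibitem{cheng} P.~Cheng, ``Quotient dynamics, effective curvature, and implicit bias in positive quadratic networks,'' arXiv:2607.25624, 2026.

\bibitem{pesme} S.~Pesme and N.~Flammarion, ``Saddle-to-saddle dynamics in diagonal linear networks,'' in \emph{NeurIPS}, 2023.

\bibitem{zhao} J.~Zhao, J.~Wang, J.~Yang, Z.~Bai, and Y.~Zhang, ``Gradient flow dynamics and implicit bias of diagonal linear networks under infinitesimal initialization,'' in \emph{ICML}, 2026. arXiv:2607.12332.

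\bibitem{hofbauer} J.~Hofbauer and K.~Sigmund, \emph{Evolutionary Games and Population Dynamics}. Cambridge University Press, 1998.

\bibitem{straszak} D.~Straszak and N.~K. Vishnoi, ``On a natural dynamics for linear programming,'' arXiv:1511.07020, 2015.

\bibitem{geiger} D.~Geiger, C.~Meek, and B.~Sturmfels, ``On the toric algebra of graphical models,'' \emph{Annals of Statistics}, vol.~34, no.~3, pp.~1463--1492, 2006.

\end{thebibliography}

\appendix

\section{Discrepant Learning Rates in a Scalar Example}\label{app:scalar}

Take $n=m=1$ and $A_1=y=1$ in Theorem~\ref{thm:main}. The observation can be explained by the signal, $(Z,z)=(1,0)$, at cost $1$. It can also be explained by the corruption, $(Z,z)=(0,1)$, at cost $1/\alpha$. The corresponding monomials are $U_t$ and $g_t^{1/\alpha}$. Both have logarithmic derivative $-r_t$, so
\[
U_t=\gamma^{\,1-1/\alpha}\,g_t^{1/\alpha}\qquad\text{for all }t.
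\]
In the double limit, this forces $\wh X=0$ if $\alpha>1$, and $\wh g=0$ if $\alpha<1$. In each case the more expensive explanation disappears.

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\begin{proof}
By \eqref{eq:flow}, the product $g_t\circ h_t$ has derivative zero. It therefore equals $\gamma^2\mathbf 1$, and $\wh g\circ\wh h=0$.

Write all matrices in a common orthonormal eigenbasis of the $A_i$. This preserves \eqref{eq:cvx}--\eqref{eq:X} and makes $\A^*(r)$ diagonal. Dropping the subscript $t$, we get
\begin{equation}\label{eq:scalar}
\dot X_{jj}=-2\,\A^*(r)_{jj}\,X_{jj},\qquad \dot g_i=-\alpha r_i\,g_i,\qquad \dot h_i=\alpha r_i\,h_i .
\end{equation}
Each equation has the form $\dot x=c(t)x$ with $c$ continuous and $x(0)>0$, so all these quantities stay positive.

For a feasible point $(Z,z)$, let $z_i^\pm=\max(\pm z_i,0)$ and define
\begin{equation}\label{eq:P}
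P_{Z,z}(X,g,h):=\prod_{j=1}^n X_{jj}^{\,Z_{jj}/2}\ \prod_{i=1}^m g_i^{\,z_i^+/\alpha}\,h_i^{\,z_i^-/\alpha},
\end{equation}
omitting the factors with exponent zero. The remaining exponents are positive, so $P_{Z,z}$ is continuous on the set where $X_{jj},g_i,h_i\ge0$. At $t=0$ its value is $\gamma^{\tr Z+\|z\|_1/\alpha}=\gamma^{F(Z,z)}$. Along the flow, \eqref{eq:scalar} gives
\[
\frac{d}{dt}\log P_{Z,z}=-\langle\A^*(r),Z\rangle-\langle r,z^+-z^-\rangle=-\langle r,\A(Z)+z\rangle=-\langle r,y\rangle,
\]
which does not depend on $(Z,z)$. The point $(\wh X,\wh s)$ is also feasible, by hypothesis and because $X_t\succeq0$. Hence, for all $t\ge0$ and $\gamma>0$,
\begin{equation}\label{eq:key}
\frac{P_{Z,z}(X_t,g_t,h_t)}{P_{\wh X,\wh s}(X_t,g_t,h_t)}=\gamma^{\,F(Z,z)-F(\wh X,\wh s)}.
\end{equation}

Let $t\to\infty$ and then $\gamma\to0$. The denominator tends to $P_{\wh X,\wh s}(\wh X,\wh g,\wh h)$. This number is positive, because a zero base can only carry a zero exponent: the bases $\wh X_{jj}$, $\wh g_i$, $\wh h_i$ have exponents
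\[
\wh X_{jj}/2,\qquad \wh s_i^{\,+}/\alpha\le\wh g_i^{\,2}/\alpha,\qquad \wh s_i^{\,-}/\alpha\le\wh h_i^{\,2}/\alpha .
\]
So the left side of \eqref{eq:key} has a finite limit, and the exponent of $\gamma$ on the right cannot be negative. That is, $F(Z,z)\ge F(\wh X,\wh s)$ for every feasible $(Z,z)$.
\end{proof}

\section{Extra Results}\label{app:extra}

\myparagraph{Other widths and initializations}
The proof uses little about \eqref{eq:init}, and the following extension comes at no extra cost. General initializations can also be treated by mirror descent \cite{woodworth,li}.

\begin{corollary}\label{cor:init}
Let $q_1,\dots,q_n$ be a common orthonormal eigenbasis of the $A_i$. Fix $k\ge1$, $\beta>0$, vectors $a,b\in\R^m$ with positive entries, and $V\in\R^{n\times k}$ with $V^\top q_j\ne0$ for all $j$. Replace \eqref{eq:init} by
\[
U_0=\gamma V,\qquad g_0=\gamma^\beta a,\qquad h_0=\gamma^\beta b.
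\]
Then Theorem~\ref{thm:main} holds with the cost $F(Z,z)=\|Z\|_*+(\beta/\alpha)\|z\|_1$.
\end{corollary}

\begin{proof}
Now $g_t\circ h_t=\gamma^{2\beta}a\circ b$, which tends to $0$. In the basis $(q_j)$, the equations \eqref{eq:scalar} are unchanged, and $(X_0)_{jj}=\gamma^2\|V^\top q_j\|_2^2>0$. The initial value of \eqref{eq:P} is thus $\gamma^{F(Z,z)}$ times a positive constant independent of $\gamma$. The right side of \eqref{eq:key} is multiplied by a ratio of two such constants, which does not affect the last step.
\end{proof}

The condition on $V$ holds for every invertible $V$. It also holds almost surely for a standard Gaussian $V$ of any width.

\myparagraph{Symmetry cannot be dropped}
Take $n=2$, $m=1$, $y=1$, $\alpha=1/4$ and $A_1=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$, so that commutativity holds trivially. Since $A_1^2=0$, the solution of \eqref{eq:flow} and \eqref{eq:init} is
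\[
U_t=\gamma(I+\xi_tA_1),\qquad g_t=\gamma e^{\xi_t/4},\qquad h_t=\gamma e^{-\xi_t/4},
\]
where $\xi_0=0$ and
\[
\dot\xi_t=-r_t=1-\gamma^2\xi_t-2\gamma^2\sinh(\xi_t/2).
\]
As a function of $\xi_t$, the right side is positive at $0$ and decreases strictly to $-\infty$. So $\xi_t$ increases to its unique zero $\xi_\infty$, and $r_t\to0$. From $2\gamma^2\sinh(\xi_\infty/2)\le1$ we get $\xi_\infty=O(\log(1/\gamma))$ as $\gamma\to0$. Hence $\wh X=0$ and $\wh h=0$, and the vanishing residual gives $\wh g=\wh s=1$. The double limit exists, is feasible, and has cost $4$. But the feasible point $(\mathbf 1\mathbf 1^\top,0)$ has cost $2$.

\end{document}
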